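# A Minimax Framework for Cost-Aware Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the components of a learning objective differ in how expensive they are to access, the smallest error attainable within a budget is unknown, even for convex Lipschitz losses. The available lower bound needs many components and can vanish when the costs are uneven. This paper determines the dimension-free minimax error up to absolute constants. We consider workers with arbitrary Lipschitz constants, computing costs and communication costs, which share one channel and operate under an energy budget and a deadline. First, we present a local stochastic subgradient algorithm, CA-LSGD, and bound its error in terms of each worker's numbers of visits and local iterations. Then, we choose these parameters by giving each worker a share of the budget equal to its share of the error. Next, we use the shares to construct instances that are hard for every randomized protocol. The communication lower bound assumes that no worker holds more than half of the total Lipschitz constant. When only queries are priced, no such assumption is needed, and the minimax error is $\Theta(R\sum_n M_n\min\{1,\sqrt{c_n/E}\})$ for radius $R$, Lipschitz constants $M_n$, query costs $c_n$ and budget $E$. For $N\ge2$ workers with equal parameters, CA-LSGD uses $O(\epsilon^{-2})$ subgradients and $O(\min\{\epsilon^{-2},\sqrt N/\epsilon\})$ messages in total, and both numbers are optimal.

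## I. Introduction

Training data often come from sources that are not equally expensive to use. Examples differ in length, devices differ in speed and energy efficiency, and links differ in quality. Counting iterations hides these differences. A more useful question is how small the error can be made when every operation is charged its actual price.

Several lines of work address parts of this question. Mohri et al. [2] study *cost-aware learning*, in which each component of a convex Lipschitz finite sum has its own query cost. They analyze stochastic gradient descent (SGD) with cost-aware sampling, propose discarding some components, and prove a lower bound. In federated learning, Li, Cui and Lau [1] express the error of a local SGD method through its per-worker parameters, and then minimize energy under time and error constraints; see also [3]. Optimal wall-clock times for workers of unequal speeds, without an energy budget, are given in [4], [5]. For $N$ components with equal parameters, SGD needs the optimal number $O(\epsilon^{-2})$ of subgradients [6]. With exact proximal oracles, Woodworth and Srebro [7] show that about $\min\{\epsilon^{-2},N+\sqrt N/\epsilon\}$ accesses are necessary and, up to a logarithm, sufficient.

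These results leave two gaps. Firstly, there is no tight lower bound for uneven costs. The bound in [2] assumes a common Lipschitz constant $G$ and at least $G^2/\epsilon^2$ components, and its authors note that it can be zero for highly non-uniform costs. The optimizations in [1], [3] concern a single algorithm family. Secondly, the known methods do not economize on computation and communication together. SGD communicates after every subgradient. Communication sliding [8] and the method of [9] need only $O(1/\epsilon)$ rounds, but every worker computes $O(\epsilon^{-2})$ subgradients. Stochastic primal–dual methods [10], [11] use exact proximal steps. The recursive sliding method of [12] separates the costs of $N$ smooth components at the price of a factor $6^N$.

This paper closes both gaps. We follow the design principle of [1]: keep the effort of each worker as a free parameter, derive an explicit error bound, and optimize it. The resulting budget shares resemble arithmetic–geometric mean (AM–GM) weights. In [1], such weights serve to find a KKT point for one algorithm. Here, the shares also specify the instances on which no algorithm can do better. The contributions are as follows.

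- **General Algorithm and Convergence Analysis:** We present cost-aware local SGD (CA-LSGD) and bound its error for arbitrary visit frequencies and numbers of local iterations (Theorem 1).
- **Optimization of Algorithm Parameters:** We give explicit parameters, up to the root of one scalar equation. They attain error $14R(U+V)$, where $U$ and $V$ measure the prices of computation and communication (Theorem 2).
- **Lower Bounds for All Protocols:** Every randomized protocol has error at least $RU/9$. If no worker dominates, it also has error at least $RV/480$ (Theorems 3 and 4). These bounds allow parallel computation, unlimited message sizes and a free downlink.
- **Special Cases:** We settle the dimension-free minimax error of cost-aware learning for all costs, all Lipschitz constants and all $N$ (Corollary 1). We also show that the optimal numbers of subgradients and messages can be attained simultaneously (Corollary 2).

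**Notation:** $\|\cdot\|$ is the Euclidean norm, $\mathbb I[\cdot]$ is the indicator function, and $\Pi$ is the projection onto the feasible set. For $J>0$, we write $\phi(J)\triangleq\min\{J^{-1},J^{-2}\}$.

## II. System Model

The system has a server, indexed by $0$, and workers indexed by $\mathcal N\triangleq\{1,\dots,N\}$. Worker $n$ accesses a function $f_n:\mathbb R^d\to\mathbb R$ through an oracle. Let $\mathcal X\triangleq\{x\in\mathbb R^d:\|x\|\le R\}$.

**Problem 1 (Learning Problem).**
$$f^*\triangleq\min_{x\in\mathcal X}f(x),\qquad f\triangleq\sum_{n\in\mathcal N}f_n .$$

**Assumption 1 (Functions and Oracles).** Each $f_n$ is convex and $M_n$-Lipschitz, with $M_n>0$. At $x\in\mathcal X$, its oracle uses fresh randomness to return a vector $g$ with $\mathbb E[g]\in\partial f_n(x)$ and $\mathbb E\|g\|^2\le M_n^2$. It may also return $f_n(x)$.

An *instance* is a collection of functions and oracles satisfying Assumption 1. An oracle is *exact* if it returns $f_n(x)$ and the subgradient of minimum norm. Our algorithm uses no function values, and our lower bounds use exact oracles.

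A *protocol* runs in continuous time and consists of two operations, with parameters $c_n,\tau_n,e_n,\lambda_n>0$.

- **Call.** Worker $n$ queries its oracle at a point of $\mathcal X$. This consumes energy $c_n$, and the answer arrives $\tau_n$ seconds later. Each worker runs one call at a time, and different workers may compute in parallel.
- **Poll.** The server orders worker $n$ to upload. This consumes energy $e_n$ and occupies the shared channel for $\lambda_n$ seconds. When the poll ends, the server learns everything that the worker knew when it began. Polls do not overlap.

All parties know the system parameters and a common random seed. Whatever the server knows is available to every worker immediately and for free. Each decision is a measurable function of what the deciding party knows at that time. The server decides when to poll and when to stop, and it outputs $\hat x\in\mathcal X$ at an almost surely finite time.

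**Remark 1 (Generality of the Model).** The unlimited messages and the free downlink strengthen the lower bounds. CA-LSGD does not exploit them: each of its polls carries at most two vectors and is preceded by the download of one vector.

## III. Algorithm Description and Convergence Analysis for CA-LSGD

### A. Algorithm Description

CA-LSGD is parameterized by a nonempty set $\mathcal A\subseteq\mathcal N$ of active workers and a step size $\eta>0$. For each $n\in\mathcal A$, it also takes an expected number of visits $J_n>0$ and a number of local iterations $B_n\in\{1,2,\dots\}$. Define
$$K_0\triangleq\Big\lceil\sum_{n\in\mathcal A}J_n\Big\rceil,\qquad p_n\triangleq\frac{J_n}{K_0},\qquad \sigma_n\triangleq\frac{p_n}{\eta}.$$
The workers in $\mathcal S\triangleq\{n\in\mathcal A:J_n<1\}$ are called *sampled*, and those in $\mathcal R\triangleq\mathcal A\setminus\mathcal S$ are called *regular*. Each regular worker keeps a multiplier $y_n$, and the server keeps their sum $Y$.

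**Algorithm 1: CA-LSGD**

Initialize $w_1=0$ and $y_n=0$ for $n\in\mathcal R$. For $t=1,\dots,K_0$:

1. The server computes $x_t=\Pi(w_t-\eta Y)$. It selects at most one worker, choosing $n\in\mathcal A$ with probability $p_n$.
2. If no worker is selected, then $w_{t+1}=x_t$.
3. If $n\in\mathcal S$ is selected, it obtains $g$ at $x_t$ and uploads $w_{t+1}=\Pi(x_t-g/\sigma_n)$.
4. If $n\in\mathcal R$ is selected, it sets $\bar g_0=0$ and $v_0=\Pi(x_t+y_n/\sigma_n)$. For $k=1,\dots,B_n$, it obtains $g_k$ at $v_{k-1}$ and computes
$$\bar g_k=\frac{k-1}{k+1}\bar g_{k-1}+\frac{2}{k+1}g_k,\qquad v_k=\Pi\Big(x_t+\frac{y_n-\bar g_k}{\sigma_n}\Big).$$
It then forms $z=\frac{2}{B_n(B_n+1)}\sum_{k}kv_k$ and adds $\frac{\sigma_n}{2}(x_t-z)$ to $y_n$. It uploads this increment and $w_{t+1}=v_{B_n}$.

Output $\hat x=\frac1{K_0}\sum_tx_t$.

**Remark 2 (Relation to Existing Algorithms).** With $\mathcal R=\emptyset$, CA-LSGD is SGD with importance sampling, as in [2]. Its treatment of regular workers follows Point-SAGA [13] and stochastic primal–dual methods [10], [11], with the proximal step replaced by dual averaging [14]. The use of both the last and the averaged local iterate comes from gradient sliding [15].

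### B. Convergence Analysis

**Theorem 1 (Convergence).** Suppose that Assumption 1 holds. Let
$$S\triangleq\sum_{n\in\mathcal A}M_n^2\Big(\phi(J_n)+\frac{8}{J_nB_n}\Big),\qquad \eta=\frac{R}{2K_0\sqrt S}.$$
Then, CA-LSGD satisfies
$$\mathbb E[f(\hat x)]-f^*\le 2R\sqrt S+2R\sum_{n\notin\mathcal A}M_n.\tag{1}$$

*Proof:* See Appendix A. ∎

The first part of $S$ depends only on the numbers of visits. Its term for worker $n$ decays as $1/J_n$ below one visit and as $1/J_n^2$ above it. The second part depends only on the products $J_nB_n$, which bound the expected numbers of calls.

## IV. Performance Metrics and Minimax Formulation

### A. Performance Metrics

Let $\hat T$ be the stopping time of a protocol, and let $\hat E$ be the energy of all its calls and polls. Given $E\in(0,\infty)$ and $T\in(0,\infty]$, a protocol is *feasible* if $\mathbb E[\hat E]\le E$ and $\mathbb E[\hat T]\le T$ on every instance. Define the normalized prices
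$$\bar c_n\triangleq\min\Big\{1,\frac{c_n}{E}+\frac{\tau_n}{T}\Big\},\qquad \bar e_n\triangleq\min\Big\{1,\frac{e_n}{E}+\frac{\lambda_n}{T}\Big\}.$$
Let $s_n$ be the number of completed polls of worker $n$. Since polls do not overlap, every feasible protocol satisfies
$$\sum_{n}\bar e_n\,\mathbb E[s_n]\le2.\tag{2}$$

### B. Minimax Formulation

**Problem 2 (Minimax Error).** Determine
$$\mathcal E^*(E,T)\triangleq\sup_{d}\ \inf_{\text{feasible protocols}}\ \sup_{\text{instances}}\ \mathbb E[f(\hat x)-f^*].$$

A feasible protocol may divide its budget among the workers differently on different instances. A hard instance must therefore be built from the prices, without reference to a fixed allocation.

## V. Optimization of Algorithm Parameters

### A. Problem Formulation

**Problem 3 (Optimization of CA-LSGD).** Minimize the right-hand side of (1) over $\mathcal A$, $(J_n)$ and $(B_n)$, subject to
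$$\sum_{n\in\mathcal A}J_n(B_nc_n+e_n)\le E,\qquad \sum_{n\in\mathcal A}J_n(B_n\tau_n+\lambda_n)\le T.$$

Any point satisfying these constraints gives a feasible protocol. The problem is non-convex and has discrete variables. Substituting $K_n=J_nB_n$ and merging the constraints leads to two separate allocation problems:
$$\min\Big\{\sum_n\frac{M_n^2}{K_n}:\sum_n\bar c_nK_n\le1\Big\},\qquad \min\Big\{\sum_nM_n^2\phi(J_n):\sum_n\bar e_nJ_n\le1\Big\}.\tag{3}$$

### B. Solution

The method of [1], which builds on [16], applies the AM–GM inequality with weights equal to the shares of the terms of a sum at the current iterate. For (3), shares resembling these weights can be written down directly. Let
$$U\triangleq\sum_nM_n\sqrt{\bar c_n},\qquad \alpha_n\triangleq\frac{M_n\sqrt{\bar c_n}}{U},$$
and let $V>0$ be the solution of
$$\sum_n\beta_n=1,\qquad \beta_n\triangleq\min\Big\{\frac{M_n\sqrt{\bar e_n}}{V},\Big(\frac{M_n\bar e_n}{V}\Big)^{2/3}\Big\}.\tag{4}$$
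The solution exists and is unique, since the sum decreases continuously and strictly from $\infty$ to $0$. Set $K_n^\circ\triangleq\alpha_n/\bar c_n$ and $J_n^\circ\triangleq\beta_n/\bar e_n$, so that $\alpha_n$ and $\beta_n$ are the shares of the two budgets.

**Lemma 1 (Shares of the Error).** For all $n$,
$$\frac{M_n^2}{K_n^\circ}=U^2\alpha_n,\qquad M_n^2\phi(J_n^\circ)=V^2\beta_n.\tag{5}$$
If $J_n^\circ\le1$, then $\beta_n=M_n\sqrt{\bar e_n}/V$. Moreover, the first value in (3) is $U^2$, and the second lies in $[V^2/4,V^2]$.

*Proof:* The first identity is immediate. For the second, put $r=M_n^2/(V^2\bar e_n)$. Then $J_n^\circ=\min\{r^{1/2},r^{1/3}\}$, so $r=J_n^\circ/\phi(J_n^\circ)$, which gives (5). If $J_n^\circ\le1$, then $r\le1$ and the first term in (4) is the minimum.

Summing (5) gives the upper bounds on (3). For a feasible $(J_n)$, put $\rho_n=J_n/J_n^\circ$. Then $\sum_n\beta_n\rho_n\le1$ and $\phi(J_n)\ge\phi(J_n^\circ)(1+\rho_n)^{-2}$. Applying the AM–GM inequality twice gives
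$$\sum_nM_n^2\phi(J_n)\ge V^2\prod_n(1+\rho_n)^{-2\beta_n}\ge V^2\Big(\sum_n\beta_n(1+\rho_n)\Big)^{-2}\ge\frac{V^2}{4}.$$
In the same way, $\sum_nM_n^2/K_n\ge U^2\prod_n(K_n/K_n^\circ)^{-\alpha_n}\ge U^2$. ∎

**Theorem 2 (Error of Optimized CA-LSGD).** Choose
$$\mathcal A=\{n:\bar c_n<1,\ \bar e_n<1\},\qquad J_n=\tfrac12\min\{J_n^\circ,K_n^\circ\},\qquad B_n=\max\{1,\lfloor K_n^\circ/J_n^\circ\rfloor\},$$
and output $0$ if $\mathcal A=\emptyset$. This protocol is feasible, and its expected error is at most $14R(U+V)$.

*Proof:* We have $J_n\le J_n^\circ/2$ and $K_n^\circ/4\le J_nB_n\le K_n^\circ/2$. The prices of active workers are not truncated, so
$$\frac{\mathbb E[\hat E]}{E}+\frac{\mathbb E[\hat T]}{T}\le\sum_{n\in\mathcal A}J_n(B_n\bar c_n+\bar e_n)\le1,$$
where the second term is absent if $T=\infty$. Next, $\phi(J_n)\le4\phi(J_n^\circ)+2/K_n^\circ$. By (5), $S\le34U^2+4V^2$, and hence $2\sqrt S\le12U+4V$.

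If $\bar c_n=1$, then $M_n=U\alpha_n$. If $\bar e_n=1$, then $J_n^\circ=\beta_n\le1$, and Lemma 1 gives $M_n=V\beta_n$. Thus, $\sum_{n\notin\mathcal A}M_n\le U+V$. The claim follows from (1), or directly from Lipschitz continuity if $\mathcal A=\emptyset$. ∎

## VI. Lower Bounds for All Protocols

### A. Price of Computation

**Theorem 3 (Computation Lower Bound).** For all system parameters, $\mathcal E^*(E,T)\ge RU/9$.

*Proof:* See Appendix B. ∎

The instance adapts the construction of Nemirovski [17]. All workers read one sequence of hidden coordinates, but worker $n$ reads it in blocks whose length is proportional to $\bar c_n$. Every call then reveals new coordinates at the same rate per unit of price.

### B. Price of Communication

**Assumption 2 (No Dominant Worker).** $\max_nM_n\le\frac12\sum_nM_n$.

Some condition of this kind is necessary, since a single worker can solve the problem alone and upload once.

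**Theorem 4 (Communication Lower Bound).** Under Assumption 2, $\mathcal E^*(E,T)\ge RV/480$.

*Proof:* See Appendix C. ∎

The proof uses the output of the parameter optimization. Workers with small $J_n^\circ$ hold noisy votes on a hidden sign. Every other worker holds alternate links of a chain of length about $J_n^\circ$, whose solution has squared norm $\beta_nR^2$. Sign-testing arguments and alternating chains appear in [7], [18] for equal parameters. The new point is their calibration by (4).

### C. Minimax Error

**Theorem 5 (Solution to Problem 2).** Under Assumptions 1 and 2,
$$\frac{R(U+V)}{500}\le\mathcal E^*(E,T)\le14R(U+V).$$

*Proof:* Combine Theorems 2–4, using $\max\{U/9,V/480\}\ge(U+V)/489$. ∎

The quantity $U$ involves only the prices of calls, and $V$ involves only the prices of polls. Up to a constant, computation and communication therefore do not have to be traded against each other. Moreover, CA-LSGD keeps only one worker busy at a time, so parallel computation gains at most a constant factor in this model.

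## VII. Special Cases and Comparisons

In the model of [2], a central algorithm queries the components sequentially and pays $c_n$ for each query to $f_n$.

**Corollary 1 (Cost-Aware Learning).** For all $N$, $(M_n)$, $(c_n)$ and $E$, the dimension-free minimax error of randomized algorithms with expected cost at most $E$ lies between $RU_E/13$ and $28RU_E$, where
$$U_E\triangleq\sum_nM_n\min\Big\{1,\sqrt{\frac{c_n}{E}}\Big\}.$$

*Proof:* Take $e_n=c_n$ and $T=\infty$. A central algorithm of cost $E$ becomes a protocol of energy $2E$ by polling after each call. Theorem 3 then gives the lower bound $RU_E/(9\sqrt2)$. For the upper bound, $\bar e_n=\bar c_n$ implies $V\le U=U_E$ by (4), and Theorem 2 applies. ∎

The upper bound is essentially the approach of [2], namely importance sampling combined with discarding. The new lower bound shows that this approach is optimal for every cost profile. It also shows that it suffices to discard the components for which a single query costs the whole budget.

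**Corollary 2 (Equal Parameters).** Let $N\ge2$ and $M_n=M/N$. With at most $K\ge1$ calls and $J\ge1$ polls in total, in expectation, the dimension-free minimax error is
$$\Theta\Big(MR\Big(\frac1{\sqrt K}+\min\Big\{\frac1{\sqrt J},\frac{\sqrt N}{J}\Big\}\Big)\Big).$$

*Proof:* Take $c_n=1/K$, $e_n=1/J$ and $T=\infty$. Apply Theorem 5 with $E=1$ for the upper bound and $E=2$ for the lower bound. In both cases, $U=M/\sqrt{EK}$ and $V=M\min\{1/\sqrt{EJ},\sqrt N/(EJ)\}$. ∎

The table compares the orders of the totals needed for error $\epsilon$ when $M=R=1$. Each lower bound in this special case is classical [6], [7]. To our knowledge, attaining both at once is new.

| Method | Subgradient calls | Uploads |
|---|---|---|
| SGD [6] | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Communication sliding [8] | $N\epsilon^{-2}$ | $N/\epsilon$ |
| Smoothing with variance reduction [7] | needs exact proximal steps | $N\log(1/\epsilon)+\sqrt N/\epsilon$ |
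| CA-LSGD | $\epsilon^{-2}$ | $\min\{\epsilon^{-2},\sqrt N/\epsilon\}$ |

## VIII. Conclusion

This paper determined the minimax error of convex Lipschitz learning with priced computation and communication, up to absolute constants. One set of shares gives both the parameters of an optimal algorithm and the instances that certify its optimality. The result is dimension-free, and its budgets hold in expectation. It does not give the minimax error in a fixed small dimension, with overlapping uploads, or for the communication term when one worker dominates.

## Appendix A: Proof of Theorem 1

We first analyze one visit to a regular worker, omitting the indices $n$ and $t$ from the algorithm's variables.

**Lemma 2.** For fixed $x,u\in\mathcal X$ and $y\in\mathbb R^d$, Step 4 satisfies
$$\mathbb E[f_n(z)-f_n(u)]\le\mathbb E\Big[\langle y,z-u\rangle+\frac\sigma2\big(\|x-u\|^2-\|v_B-u\|^2-\|x-z\|^2\big)\Big]+\frac{16M_n^2}{\sigma B}.$$

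*Proof:* Let $\psi(v)=\frac\sigma2\|v-x\|^2-\langle y,v\rangle$, $\Phi=f_n+\psi$ and $W_k=k(k+1)/2$. Define
$$\Theta_k(v)=\sum_{j\le k}j\big(f_n(v_{j-1})+\langle g_j,v-v_{j-1}\rangle+\psi(v)\big),\qquad\Theta_0=0.$$
For $k\ge1$, $\Theta_k$ is $\sigma W_k$-strongly convex and is minimized over $\mathcal X$ at $v_k$. Put $\Delta_k=\|v_k-v_{k-1}\|$ and $G_k=M_n+\|g_k\|$. Strong convexity and Lipschitz continuity give
$$\Theta_k(v_k)\ge\Theta_{k-1}(v_{k-1})+k\Phi(v_k)-\Big(kG_k\Delta_k-\frac{\sigma W_{k-1}}2\Delta_k^2\Big).$$
For $k\ge2$, the last bracket is at most $k^2G_k^2/(2\sigma W_{k-1})\le2G_k^2/\sigma$. For $k=1$, it is at most $G_1^2/\sigma$, because $\Delta_1\le\|g_1\|/\sigma$. Since $\mathbb E[G_k^2]\le4M_n^2$, summation and convexity yield
$$W_B\,\mathbb E[\Phi(z)]\le\mathbb E[\Theta_B(v_B)]+\frac{8BM_n^2}{\sigma}.$$
Also, $\Theta_B(v_B)\le\Theta_B(u)-\frac{\sigma W_B}2\|v_B-u\|^2$, and unbiasedness gives $\mathbb E[\Theta_B(u)]\le W_B\Phi(u)$. Dividing by $W_B$ and expanding $\psi$ proves the lemma. ∎

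Let $u$ be a minimizer of $f$ over $\mathcal X$. For every $n\in\mathcal A$ and every $t$, draw in advance the oracle randomness that worker $n$ would use in round $t$. Let $w_{n,t}$ be the point it would upload if selected. For $n\in\mathcal R$, let $z_{n,t}$ be its local average, let $d_{n,t}=x_t-z_{n,t}$, and let $y_{n,t}$ be its multiplier at the start of the round. For $n\in\mathcal S$, let $z_{n,t}=x_t$.

Let $\mathcal G_t$ be generated by the oracle randomness of rounds $1,\dots,t$ and the selections of rounds $1,\dots,t-1$. The selection in round $t$ is independent of $\mathcal G_t$.

For $n\in\mathcal S$, the standard projected subgradient inequality gives
$$\mathbb E[f_n(z_{n,t})-f_n(u)]\le\frac{\sigma_n}2\mathbb E\big[\|x_t-u\|^2-\|w_{n,t}-u\|^2\big]+\frac{M_n^2}{2\sigma_n}.\tag{6}$$
The relation $\sigma_n=p_n/\eta$, the projection in Step 1, and the multiplier update give, respectively,
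$$\sum_{n\in\mathcal A}\sigma_n\big(\|x_t-u\|^2-\|w_{n,t}-u\|^2\big)=\frac1\eta\mathbb E\big[\|x_t-u\|^2-\|w_{t+1}-u\|^2\,\big|\,\mathcal G_t\big],\tag{7}$$
$$\sum_{n\in\mathcal R}\langle y_{n,t},x_t-u\rangle\le\frac1{2\eta}\big(\|w_t-u\|^2-\|x_t-u\|^2\big),\tag{8}$$
$$\langle y_{n,t},d_{n,t}\rangle=\frac{\mathbb E\big[\|y_{n,t+1}\|^2-\|y_{n,t}\|^2\,\big|\,\mathcal G_t\big]}{\sigma_np_n}-\frac{\sigma_n}4\|d_{n,t}\|^2.\tag{9}$$
Write $y_n^+=y_{n,K_0+1}$ and $D_n=\sum_t\mathbb E\|d_{n,t}\|^2$. Sum Lemma 2 and (6) over workers and rounds, split $z_{n,t}-u=(x_t-u)-d_{n,t}$, and apply (7)–(9). The distance terms telescope, leaving
$$\sum_t\sum_{n\in\mathcal A}\mathbb E[f_n(z_{n,t})-f_n(u)]\le\frac{R^2}{2\eta}+\sum_{n\in\mathcal S}\frac{K_0M_n^2}{2\sigma_n}+\sum_{n\in\mathcal R}\Big(\frac{16K_0M_n^2}{\sigma_nB_n}-\frac{\mathbb E\|y_n^+\|^2}{\sigma_np_n}-\frac{\sigma_nD_n}4\Big).\tag{10}$$

It remains to pass from the local points to $\hat x$. For $n\in\mathcal S$, convexity gives $K_0f_n(\hat x)\le\sum_tf_n(z_{n,t})$. For $n\in\mathcal R$, convexity and Lipschitz continuity give
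$$K_0f_n(\hat x)\le\sum_tf_n(z_{n,t})+M_n\Big\|\sum_td_{n,t}\Big\|.$$
Let $\chi_{n,t}=\mathbb I[n\text{ is selected in round }t]/p_n$. Then $\sum_t\chi_{n,t}d_{n,t}=2y_n^+/(\sigma_np_n)$. The remainder $\sum_t(1-\chi_{n,t})d_{n,t}$ is a sum of martingale differences, with second moment at most $D_n/p_n$. Hence,
$$M_n\mathbb E\Big\|\sum_td_{n,t}\Big\|\le\frac{2M_n\mathbb E\|y_n^+\|}{\sigma_np_n}+M_n\sqrt{\frac{D_n}{p_n}}\le\frac{\mathbb E\|y_n^+\|^2}{\sigma_np_n}+\frac{\sigma_nD_n}4+\frac{2M_n^2}{\sigma_np_n}.$$
Adding this to (10) cancels the negative terms. After dividing by $K_0$ and substituting $\sigma_n=J_n/(\eta K_0)$, we obtain
$$\sum_{n\in\mathcal A}\mathbb E[f_n(\hat x)-f_n(u)]\le\frac{R^2}{2\eta K_0}+\eta K_0\Big(\sum_{n\in\mathcal S}\frac{M_n^2}{2J_n}+\sum_{n\in\mathcal R}\Big(\frac{2M_n^2}{J_n^2}+\frac{16M_n^2}{J_nB_n}\Big)\Big).$$
The right-hand side is at most $R^2/(2\eta K_0)+2\eta K_0S=2R\sqrt S$. Each inactive worker adds at most $2RM_n$, which proves (1). ∎

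## Appendix B: Proof of Theorem 3

By scaling, we take $R=1$ in Appendices B and C. It suffices to bound the average error over a random instance. We start with a version of the standard hiding argument [7], [19].

Fix an integer $D$ and $\delta\in(0,1/4)$. Let $d=Dq$, and split $x$ into blocks $x^1,\dots,x^D\in\mathbb R^q$. Draw $a_1,\dots,a_D$ independently and uniformly from $\{\pm q^{-1/2}\}^q$, and put $\xi_i(x)=\langle a_i,x^i\rangle$. The map $\xi:\mathbb R^d\to\mathbb R^D$ is $1$-Lipschitz and maps the unit ball onto the unit ball. Given convex $M_n$-Lipschitz functions $h_n$ on $\mathbb R^D$, let $f_n=h_n\circ\xi$, with exact oracles.

We compare the true run of a protocol with a *masked run*, which has the same seed and the same vectors $a_i$. In the masked run, each call has a *mask* $A\subseteq\{1,\dots,D\}$ and is answered by the exact oracle of $h_n\circ P_A\circ\xi$, where $P_A$ sets the coordinates outside $A$ to zero. This answer does not depend on $a_i$ for $i\notin A$. The protocol's rules are extended arbitrarily to inconsistent answers. Each party $m\in\{0\}\cup\mathcal N$ is also assigned *visible sets* $A_m(t)$, nondecreasing in the time $t$.

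**Lemma 3 (Hidden Coordinates).** Suppose that the masked run has the following properties.

(a) For all $m$ and $i$, the set of times $\{t:i\notin A_m(t)\}$, and everything that party $m$ does at those times, are determined by the seed and $(a_j)_{j\ne i}$.

(b) If worker $n$ starts a call with mask $A$ at time $t$, at a point $x$ with $|\xi_i(x)|\le\delta$ for all $i\notin A_n(t)$, then $h_n=h_n\circ P_A$ near $\xi(x)$.

If $q$ is large enough, depending only on $D$, $\delta$, $E$ and $(c_n)$, then the following holds for every feasible protocol. With probability at least $1-\delta$, the two runs coincide and $|\xi_i(\hat x)|\le\delta$ for all $i\notin A_0(\hat T)$.

*Proof:* Let $Q=\lceil(2/\delta)\sum_nE/c_n\rceil$. Fix $i$, $n$ and $k\le Q$. Let $\tilde x$ be the $k$-th query point of worker $n$ in the masked run if that call starts while $i$ is invisible to the worker, and let $\tilde x=0$ otherwise. By (a), $\tilde x$ is independent of $a_i$. Hoeffding's inequality gives $\mathbb P(|\xi_i(\tilde x)|>\delta)\le2e^{-q\delta^2/2}$. The same argument applies to the server's output.

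Choose $q$ such that $2D(NQ+1)e^{-q\delta^2/2}\le\delta/2$. Outside the union of these events, (b) and induction in time show that the runs agree until some worker starts its $(Q+1)$-th call. By Markov's inequality, this happens in the true run with probability at most $\delta/2$. ∎

**The instance.** Let $\nu_n=\lceil16/\bar c_n\rceil$, $D=\prod_n\nu_n$ and $m_n=D/\nu_n$. Split $\{1,\dots,D\}$ into consecutive blocks $I_{n,1},\dots,I_{n,\nu_n}$ of length $m_n$. With $\zeta=3\sqrt D\,\delta$, define
$$h_n(\xi)=M_n\max_{1\le k\le\nu_n}\Big(\frac1{\sqrt{m_n}}\sum_{i\in I_{n,k}}\xi_i-k\zeta\Big).$$
This function is convex and $M_n$-Lipschitz. Let $C(t)$ be the energy of the calls completed by time $t$, and put
$$r(t)=\frac D8\Big(\frac tT+\frac{C(t)}E\Big).$$
Every party has the visible set $\{i:i\le r(t)\}$. A call of worker $n$ started at time $t$ has the mask $\{i:i\le r(t)+2m_n\}$.

**Property (a).** We have $2m_n\le D\bar c_n/8\le r(t+\tau_n)-r(t)$ for such a call, so its mask is visible when its answer arrives. Thus, no answer received before $r$ reaches $i$ depends on $a_i$. Completion times are fixed by starting times, so the time at which $r$ reaches $i$ does not depend on $a_i$ either.

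**Property (b).** If no block of worker $n$ is entirely invisible, then the mask contains all coordinates. Otherwise, let $k_0$ be the first entirely invisible block. The mask contains blocks $1,\dots,k_0$. For $k\ge k_0$, the normalized sum over block $k$ has absolute value at most $\sqrt D\,\delta$, with or without masking. By the choice of $\zeta$, every term with $k>k_0$ is strictly smaller than term $k_0$. This remains true in a neighborhood, which proves (b).

**The error.** Evaluating at $\xi=-(1,\dots,1)/\sqrt D$ and using $\nu_n\le17/\bar c_n$ gives
$$f^*\le-\sum_n\frac{M_n}{\sqrt{\nu_n}}\le-\frac U{\sqrt{17}}.$$
Feasibility gives $\mathbb E[r(\hat T)]\le D/4$, so $r(\hat T)\le D/2$ with probability at least $1/2$. In that case, the last block of every worker is invisible. By Lemma 3, with probability at least $1/2-\delta$,
$$f(\hat x)\ge-\sum_nM_n(\sqrt D\,\delta+\nu_n\zeta).$$
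The error is always nonnegative. Letting $\delta\to0$ yields $\mathcal E^*\ge U/(2\sqrt{17})\ge U/9$. ∎

## Appendix C: Proof of Theorem 4

Let $\mathcal C=\{n:J_n^\circ>1/400\}$. Since $\sum_n\beta_n=1$, one of the following two cases holds.

**Case 1: $\sum_{n\notin\mathcal C}\beta_n\ge1/2$.** Take $d=1$, and draw $\theta$ uniformly from $\{\pm1\}$. Given $\theta$, draw independent signs $\omega_n$, $n\notin\mathcal C$, with means $\theta b_n$, where $b_n=\sqrt{\bar e_n}/4$. Set $f_n(x)=M_n\omega_nx$ for $n\notin\mathcal C$, and $f_n=0$ otherwise. Then $f(x)=(\theta\mu+Z)x$, where $\mathbb E[Z\mid\theta]=0$ and, by Lemma 1,
$$\mu=\sum_{n\notin\mathcal C}M_nb_n\ge\frac V8,\qquad \mathbb E[Z^2]\le\sum_{n\notin\mathcal C}M_n^2=V^2\sum_{n\notin\mathcal C}\beta_nJ_n^\circ\le\frac{V^2}{400}.$$

Give the server $\omega_n$ at its first completed poll of worker $n$. Given the seed, the server is then a decision tree on the signs. Let $\mathbb P_\pm$ be the law of the seed and the revealed sequence under $\theta=\pm1$. The divergence between the two laws of $\omega_n$ is
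$$b_n\ln\frac{1+b_n}{1-b_n}\le\frac83b_n^2=\frac{\bar e_n}6.$$
The chain rule and (2) give $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\sum_n\mathbb P_+(s_n\ge1)\,\bar e_n/6\le1/3$. By Pinsker's inequality, $|\mathbb E[\theta\hat x]|\le\sqrt{1/6}<0.41$. Since $f(\hat x)-f^*\ge(\theta\mu+Z)(\hat x+\theta)$,
$$\mathbb E[f(\hat x)-f^*]\ge0.59\mu-\mathbb E|Z|\ge\frac{0.59V}8-\frac V{20}\ge\frac V{50}.$$

**Case 2: $\sum_{n\in\mathcal C}\beta_n\ge1/2$.** We apply Lemma 3. For $n\in\mathcal C$, let $\ell_n=\lceil8J_n^\circ\rceil$, and introduce a chain of hidden coordinates $\xi_{n,1},\dots,\xi_{n,2\ell_n}$. Define the constant $\xi_{n,0}=\sqrt{\beta_n/(2\ell_n)}$ and the links
$$L_{n,j}(\xi)=\frac{\max\{0,\ \xi_{n,j-1}-\xi_{n,j}-3\delta\}}{\sqrt{2\ell_n}},\qquad 1\le j\le2\ell_n.$$
Let $H_n^{\rm ev}$ and $H_n^{\rm od}$ be the sums of the links with even and odd $j$, respectively. Within either sum, each coordinate occurs at most once, so both sums are convex and $1$-Lipschitz. With $M=\sum_nM_n$, define for every $m\in\mathcal N$
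$$h_m=\frac{M_m}3\Big(\mathbb I[m\in\mathcal C]\,H_m^{\rm ev}+\sum_{n\in\mathcal C\setminus\{m\}}\frac{M_n}{M-M_n}H_n^{\rm od}\Big).$$
Assumption 2 gives $\sum_nM_n/(M-M_n)\le2$, so $h_m$ is $M_m$-Lipschitz. Moreover,
$$\sum_mh_m=\sum_{n\in\mathcal C}\frac{M_n}3\big(H_n^{\rm ev}+H_n^{\rm od}\big)\ge0.$$
This sum vanishes when $\xi_{n,j}=\xi_{n,0}$ for all $n$ and $j$. That point has squared norm $\sum_{n\in\mathcal C}\beta_n\le1$, so $f^*=0$.

Let $s_n(t)$ count the polls of worker $n$ completed by time $t$. In chain $n$, the coordinates $j\le2s_n(t)+2$ are visible to worker $n$, and the coordinates $j\le2s_n(t)+1$ are visible to all other parties. The mask of a call is the caller's visible set when the call starts.

*Property (a).* Consider coordinate $j\in\{2s+1,2s+2\}$ of chain $n$. It belongs to no mask before $s$ polls of worker $n$ have been completed, so the run up to that time does not depend on its hidden vector. If $j$ is odd, it then becomes visible to everyone. If $j$ is even, it becomes visible to worker $n$ and enters only that worker's masks until its next poll is completed. During this period, no information passes from worker $n$ to any other party, and the server alone decides when the poll starts. At the end of the poll, the coordinate is visible to everyone.

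*Property (b).* Worker $n$ holds the even links of chain $n$ and sees a prefix of even length. The other workers hold its odd links and see a prefix of odd length or the whole chain. Hence, no link held by a worker joins a visible coordinate to an invisible one. A link between two invisible coordinates is zero near the query, with or without masking, because their difference is at most $2\delta<3\delta$.

*The error.* If $s_n<\ell_n$ at the stopping time, then the last coordinate of chain $n$ is invisible to the server. On the event of Lemma 3, summing the links shows that this chain contributes at least
$$\frac{M_n}3\cdot\frac{\xi_{n,0}-\delta-6\ell_n\delta}{\sqrt{2\ell_n}}=\frac{M_n\sqrt{\beta_n}}{6\ell_n}-O(\delta)$$
to $f(\hat x)$. The implied constant depends neither on $q$ nor on the protocol.

By (5), $M_n=V\sqrt{\beta_n}\max\{\sqrt{J_n^\circ},J_n^\circ\}$. For $J>1/400$, the ratio $\max\{\sqrt J,J\}/\lceil8J\rceil$ is at least $1/20$. Indeed, it equals $\sqrt J$ for $J\le1/8$, and it is at least $\max\{\sqrt J,J\}/(8J+1)\ge1/9$ for $J>1/8$. The contribution of the chain is therefore at least $V\beta_n/120-O(\delta)$.

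Finally, Markov's inequality and (2) give
$$\sum_{n\in\mathcal C}\beta_n\mathbb P(s_n\ge\ell_n)\le\sum_{n\in\mathcal C}\frac{\beta_n\mathbb E[s_n]}{8J_n^\circ}=\frac18\sum_{n\in\mathcal C}\bar e_n\mathbb E[s_n]\le\frac14.$$
Thus, $\mathbb E[f(\hat x)-f^*]\ge\frac V{120}\big(\frac12-\frac14-\delta\big)-O(\delta)$. Letting $\delta\to0$ yields $\mathcal E^*\ge V/480$. ∎
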